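# Approximation Thresholds for Generating Labels from Clicks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agrawal et al. turn search clicks into relevance labels by solving MAXIMUM-ORDERED-PARTITION: split the $n$ vertices of a weighted digraph into $K$ ordered classes so that forward weight minus backward weight is as large as possible. They showed that the case $K=2$ is easy and the case $K=n$ is NP-hard. We study the best approximation ratio $\alpha_K$ attainable in polynomial time for each fixed $K\ge3$. Our algorithms are deterministic and unconditional. Our lower bounds assume $\mathrm P\ne\mathrm{NP}$ and use the Unique Games Theorem announced in 2026.

Under these premises, we express $\alpha_K$, up to an additive $O(1/K)$, as an explicit cotangent sum times a bounded Grothendieck-type constant. The expression is exact on graphs in which every vertex has equal incoming and outgoing weight. We deduce that $\alpha_K=(c+o(1))\ln K$ for a constant $1.65<c<2.27$, and that the threshold on bipartite graphs is $\frac4\pi\ln K+O(1)$. We also show that $\alpha_4$ is exactly Grothendieck's constant, and that three labels are strictly harder to approximate than four.

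**Categories and Subject Descriptors**

G.2.2 [**Discrete Math**]: Graph Algorithms; F.2.2 [**Analysis of Algorithms**]: Nonnumerical Algorithms

**General Terms**

Algorithms, Theory

**Keywords**

Graph Partitioning, Hardness of Approximation, Grothendieck's Inequality

## 1. INTRODUCTION

A click log records many comparisons between the results of a query, and these comparisons often contradict one another. Agrawal et al. [1] collect them in a weighted directed graph, where an edge $(u,v)$ says that users preferred $u$ to $v$. They then look for an assignment of $K$ ordered labels that maximizes the *net agreement*: the weight of the preferences that the labels respect, minus the weight of those that they reverse.

Their complexity results cover the two ends of the range. An optimal labeling can be found in linear time for $K=2$, while the problem is NP-hard for $K=n-O(1)$. Zwicker [18] later showed that hardness begins at three classes. The application uses five, so the relevant question is how close to the optimum an efficient algorithm can get.

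A random labeling is of no help here, since its expected net agreement is zero. Work on MAXIMUM-ACYCLIC-SUBGRAPH gives a logarithmic approximation [5] and, given the hardness of Unique Games, excludes a constant ratio when the number of labels is unbounded [8]. It does not identify the best ratio for a given $K$, or the rate at which that ratio grows.

**Contributions:** We give an algorithm and a hardness result that match in their leading constant, and differ by only $O(1/K)$. Both involve the quantity

$$t_K=\frac1K\sum_{j=1}^{K-1}\Big|\cot\frac{\pi j}{K}\Big|$$

and a constant $\kappa_K$, defined in Section 3.2, that compares $K$-labelings with a single semidefinite program. The program itself does not depend on $K$.

The hardness result is a reduction from Unique Games. The NP-hardness of that problem was conjectured by Khot [11], and a proof appears in a 2026 preprint [15]. Given this theorem and $\mathrm P\ne\mathrm{NP}$, we obtain the following thresholds.

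| Graphs | Labels | Approximation threshold |
|---|---|---|
| all | $K\ge3$ | between $t_K\kappa_K$ and $t_{K+1}\kappa_K=t_K\kappa_K+O(1/K)$ |
| balanced (in-weight equals out-weight) | $K\ge3$ | exactly $t_K\kappa_K$ |
| all | $K\to\infty$ | $(c+o(1))\ln K$, where $1.65<c<2.27$ |
| bipartite | $K\ge3$ | $\frac4\pi\ln K+O(1)$ |
| all | $K=4$ | exactly Grothendieck's constant, which is below $1.783$ |
| all | $K=3$ | more than $1.83$ |

The constant $c$ equals $\frac2\pi\lim_K\kappa_K$. We prove that this limit exists, but we do not find its numerical value.

## 2. RELATED WORK

**Ordered Partitions:** Zwicker [18] meets the same objective in voting theory. He reduces MAX-CUT to the three-class problem and traces the difficulty to the cyclic component of the weights. Lemma 1 below is a counterpart of his decomposition on the side of the labels. Kenkre et al. [10] give a 2-approximation for maximizing the forward weight alone. That guarantee does not transfer to net agreement.

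**Advantage over a Random Ordering:** When $K=n$, net agreement is twice the advantage over a random ordering in MAXIMUM-ACYCLIC-SUBGRAPH. Charikar, Makarychev and Makarychev [5] approximate it within $O(\log n)$, using Fourier analysis and the cut-norm algorithm of Alon and Naor [3]. This is the closest earlier algorithm, and Lemma 4 is a sharp $K$-label form of their Fourier estimate. Guruswami, Manokaran and Raghavendra [8] show that every constant ratio is Unique Games-hard when $K$ is unbounded. Bhangale and Khot [4] derive NP-hardness of approximating MAXIMUM-ACYCLIC-SUBGRAPH from the 2-to-2 Games Theorem.

**Semidefinite Programs and Unique Games:** Raghavendra [16] ties the approximability of every constraint satisfaction problem over a fixed alphabet to an integrality gap, up to an additive error. His theorem does not evaluate the gap. Raghavendra and Steurer [17] show that Grothendieck's constant is the Unique Games threshold for bilinear optimization over signs. We follow their plan, both in rounding by dimension reduction and in building a test from a gap instance. The decoding step is that of [12]. The ingredient specific to our reduction is a discrete Hilbert transform on the label set. It lets the intended labelings gain a factor $t_K$ over the value of the gap instance.

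**Rounding on a Circle:** Cucuringu [6] ranks items by placing them on a circle and choosing the best cyclic shift. Our analysis of bipartite graphs combines the sector rounding of Goemans and Williamson [7] with Krivine's preprocessing [13].

## 3. INTERPRETING LABELS AS POINTS ON A CIRCLE

Let $G=(V,E)$ be a digraph with nonnegative rational weights $w_{uv}$, where $w_{uv}=0$ for non-edges. Put

$$D_{uv}=w_{uv}-w_{vu},\qquad \Delta_u=\sum_vD_{uv}.$$

Then $\sum_u\Delta_u=0$. We call $G$ *balanced* if every $\Delta_u$ is zero, and *bipartite* if its underlying undirected graph is bipartite.

A *$K$-labeling* is a map $L:V\to\{0,\dots,K-1\}$, where larger labels are better and classes may be empty. Its net agreement is

$$A_G(L)=\frac12\sum_{u,v}D_{uv}\operatorname{sgn}(L(u)-L(v)).$$

We write $\mathrm{OPT}_K(G)$ for the maximum. By [1, Theorem 1], $\mathrm{OPT}_2(G)=\sum_u\max(\Delta_u,0)$, and an optimal 2-labeling can be found in linear time.

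### 3.1 Cyclic Agreement

Define an odd function $s$ on $\mathbb Z_K$ by $s(0)=0$ and $s(m)=1-2m/K$ for $1\le m\le K-1$. For any labels $a$ and $b$,

$$\operatorname{sgn}(a-b)=s(a-b)+\frac{2(a-b)}K.\tag{1}$$

Let $\omega=e^{2\pi i/K}$. For $1\le j\le K-1$ we have $\sum_{m=0}^{K-1}m\omega^{jm}=K/(\omega^j-1)$. Taking imaginary parts, and then applying Fourier inversion, gives the classical formulas

$$\sum_ms(m)\sin\frac{2\pi jm}K=\cot\frac{\pi j}K,\qquad s(m)=\frac1K\sum_{j=1}^{K-1}\cot\frac{\pi j}K\,\sin\frac{2\pi jm}K.\tag{2}$$

The *cyclic agreement* of $L$ is $C_G(L)=\frac12\sum_{u,v}D_{uv}\,s(L(u)-L(v))$. It does not change under a *shift*, that is, when a constant is added to all labels modulo $K$.

**LEMMA 1.** *We have $A_G(L)=C_G(L)+\frac2K\sum_u\Delta_uL(u)$. The average of $A_G$ over the $K$ shifts of $L$ equals $C_G(L)$.*

PROOF. The first claim follows by summing (1). Under a random shift all vertices have the same expected label. Since $\sum_u\Delta_u=0$, the second term averages to zero. □

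On balanced graphs the two kinds of agreement therefore coincide. Any graph can be balanced at the cost of one extra label. Let $G^+$ be $G$ together with a new vertex $*$, joined to $V$ so that $D_{*u}=\Delta_u$. Then $G^+$ is balanced.

**LEMMA 2.** *We have $\mathrm{OPT}_K(G)\le\mathrm{OPT}_{K+1}(G^+)$. From any $K$-labeling $L$ of $G^+$, one can efficiently compute a $K$-labeling of $G$ with net agreement at least $A_{G^+}(L)$.*

PROOF. Given a $K$-labeling of $G$, put $*$ alone in a new lowest class. Its edges contribute $-\sum_u\Delta_u=0$, which proves the first claim.

For the second, let $U=\{u\in V:L(u)=L(*)\}$ and $\Delta(U)=\sum_{u\in U}\Delta_u$. Let $L_0$ and $L_1$ be the shifts of $L$ that give $*$ the labels $0$ and $K-1$. Shifts preserve $A_{G^+}$, so

$$A_{G^+}(L)=A_G(L_0)+\Delta(U)=A_G(L_1)-\Delta(U).$$

The better of $L_0$ and $L_1$, restricted to $V$, is the required labeling. □

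### 3.2 A Semidefinite Program

For complex vectors write $\langle z,z'\rangle=\sum_kz_k\overline{z'_k}$. Define

$$\mathrm{SDP}(G)=\max_{\|z_u\|\le1}\ \frac12\sum_{u,v}D_{uv}\operatorname{Im}\langle z_u,z_v\rangle,$$

where the dimension is unrestricted. We may take the $z_u$ to be unit vectors by giving each a private extra coordinate.

For a real matrix $B$, let $\|B\|_{\rm vec}$ be the maximum of $\sum_{k,l}B_{kl}\langle p_k,q_l\rangle$ over real vectors of norm at most 1. Let $\|B\|_\pm$ be the same maximum over scalars $p_k,q_l\in\{\pm1\}$. Grothendieck's constant is $K_{\rm Gr}=\sup_{B\ne0}\|B\|_{\rm vec}/\|B\|_\pm$. Krivine [13] proved that $K_{\rm Gr}<1.7823$. The recent preprint [9] gives $1.773\le K_{\rm Gr}\le1.7799$, but we use only Krivine's bound.

**LEMMA 3.** *We have $\mathrm{SDP}(G)=\frac12\|D\|_{\rm vec}$. For complex vectors with $\|p_u\|\le a$ and $\|q_v\|\le b$,*

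$$\Big|\frac12\sum_{u,v}D_{uv}\operatorname{Im}\langle p_u,q_v\rangle\Big|\le ab\cdot\mathrm{SDP}(G).\tag{3}$$

PROOF. The quantity $\operatorname{Im}\langle p,q\rangle=\operatorname{Re}\langle p,iq\rangle$ is a real inner product. Hence the left side of (3) is at most $\frac{ab}2\|D\|_{\rm vec}$, and in particular $\mathrm{SDP}(G)\le\frac12\|D\|_{\rm vec}$.

Conversely, take real vectors $p_u,q_u$ of norm at most 1 and set $z_u=(q_u+ip_u)/\sqrt2$. Then $\|z_u\|\le1$ and $\operatorname{Im}\langle z_u,z_v\rangle=\frac12(\langle p_u,q_v\rangle-\langle p_v,q_u\rangle)$. As $D$ is antisymmetric, this solution has value $\frac12\sum D_{uv}\langle p_u,q_v\rangle$. □

**LEMMA 4.** *We have $\mathrm{OPT}_K(G)\le t_K\,\mathrm{SDP}(G)+2\,\mathrm{OPT}_2(G)$. The last term vanishes if $G$ is balanced.*

PROOF. By (2),

$$C_G(L)=\frac1K\sum_{j=1}^{K-1}\cot\frac{\pi j}K\cdot\frac12\sum_{u,v}D_{uv}\operatorname{Im}\big(\omega^{jL(u)}\,\overline{\omega^{jL(v)}}\big).$$

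This is at most $t_K\,\mathrm{SDP}(G)$ by (3). Also $\sum_u\Delta_uL(u)\le(K-1)\mathrm{OPT}_2(G)$. Now apply Lemma 1. □

The reverse comparison defines our constants. For $K\ge3$, let

$$\kappa_K=\sup_G\frac{\mathrm{SDP}(G)}{\mathrm{OPT}_K(G)},\qquad \kappa=\sup_G\frac{\mathrm{SDP}(G)}{\mathrm{OPT}_{|V|}(G)},$$

where $G$ ranges over graphs with $D\ne0$. Let $\kappa_K^{\rm bip}$ be the first supremum restricted to bipartite graphs. Clearly $\kappa_3\ge\kappa_4\ge\dots\ge\kappa$. Lemma 7 shows that all these constants are finite.

## 4. COMPUTING NEAR-OPTIMAL LABELS

### 4.1 Problem Statement and Complexity

**PROBLEM 1** (MAXIMUM-ORDERED-PARTITION [1]). *Given $G$ and $K$, find a $K$-labeling of largest net agreement.*

An *$r$-approximation* returns a labeling of value at least $\mathrm{OPT}_K(G)/r$. The *threshold* on a class of graphs is the infimum of those $r$ for which a deterministic polynomial-time $r$-approximation exists. We write $\alpha_K$ for the threshold on all graphs.

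**THEOREM 1.** *For every fixed $\varepsilon>0$, MAXIMUM-ORDERED-PARTITION with $K\ge3$ labels can be approximated in deterministic polynomial time within*

- *$(1+\varepsilon)\,t_{K+1}\kappa_K$ on all graphs,*
- *$(1+\varepsilon)\,t_K\kappa_K$ on balanced graphs,*
- *$(1+\varepsilon)\,t_K\kappa_K^{\rm bip}+2$ on bipartite graphs.*

*The number $K$ may be part of the input.*

The proof is in Section 4.2. The next theorem is proved in the Appendix, where the Unique Games Theorem is also stated.

**THEOREM 2.** *Fix $K\ge3$. Given the Unique Games Theorem, it is NP-hard to approximate MAXIMUM-ORDERED-PARTITION within any constant below $t_K\kappa_K$ on balanced graphs, or within any constant below $t_K\kappa_K^{\rm bip}$ on bipartite graphs.*

In Section 5 we evaluate these bounds and obtain our main result.

**THEOREM 3.** *Given the Unique Games Theorem and $\mathrm P\ne\mathrm{NP}$, the following hold.*

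*(a) For every $K\ge3$ we have $t_K\kappa_K\le\alpha_K\le t_{K+1}\kappa_K$, and the two bounds differ by $O(1/K)$. The threshold on balanced graphs is exactly $t_K\kappa_K$.*

*(b) As $K\to\infty$, $\alpha_K=(2\kappa/\pi+o(1))\ln K$, where $3\sqrt3/2\le\kappa\le2K_{\rm Gr}$.*

*(c) The threshold on bipartite graphs is $\frac4\pi\ln K+O(1)$.*

*(d) We have $\alpha_4=K_{\rm Gr}$ and $\alpha_3>1.83>\alpha_4$.*

### 4.2 Algorithms

The algorithm first shrinks the graph to constant size while nearly preserving the value of the semidefinite program. It then labels the small graph optimally. It does not need to know $\kappa_K$.

#### 4.2.1 Obtaining a Small Graph

A *contraction* of $G$ merges groups of vertices, adds the weights of parallel edges, and deletes loops. A labeling of a contraction lifts to a labeling of $G$ with the same net agreement.

**LEMMA 5.** *For every $\varepsilon>0$ there are an integer $n_\varepsilon$ and a deterministic polynomial-time algorithm that lists contractions of $G$, each with at most $n_\varepsilon$ vertices, such that some listed $G'$ has $\mathrm{SDP}(G')\ge\mathrm{SDP}(G)/(1+\varepsilon)$. If $G$ is bipartite, so are the listed graphs.*

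PROOF. Choose $\eta>0$ with $1-5\eta\ge1/(1+\varepsilon)$, a perfect square $m\ge2/\eta^2$, and a finite $\eta$-net $\mathcal N$ of rational points in the unit ball of $\mathbb C^m$.

Since $\mathrm{SDP}(G)\ge\max|D_{uv}|$, we can compute in polynomial time feasible rational vectors $z_u$ of value at least $(1-\eta)\mathrm{SDP}(G)$. Let $X$ be a random sign matrix with $m$ independent rows. Each row is drawn from a polynomial-size family of 4-wise independent unbiased sign vectors [2]. Put $\xi_u=Xz_u/\sqrt m$, so that $\mathbb E\langle\xi_u,\xi_v\rangle=\langle z_u,z_v\rangle$.

For a row $x$ we have $\mathbb E|\sum_kx_kz_k|^4\le3\|z\|^4$. Hence $\|\xi_u\|^2$ has mean at most 1 and variance at most $2/m$. It follows that

$$\mathbb E\max(\|\xi_u\|-1,0)^2\le\mathbb E\max(\|\xi_u\|^2-1,0)^2\le2/m\le\eta^2.$$

Let $q_u$ be a point of $\mathcal N$ nearest to $\xi_u$. Then $\|q_u-\xi_u\|\le\eta+\max(\|\xi_u\|-1,0)$.

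Now regard $\xi_u$ and $q_u$ as elements of the Hilbert space of $\mathbb C^m$-valued functions of $X$, with inner product $\mathbb E\langle\cdot,\cdot\rangle$. In this space both have norm at most 1, and their distance is at most $2\eta$. Write

$$\langle q_u,q_v\rangle-\langle\xi_u,\xi_v\rangle=\langle q_u-\xi_u,q_v\rangle+\langle\xi_u,q_v-\xi_v\rangle$$

and apply (3) to each term on the right. This gives

$$\mathbb E\ \frac12\sum_{u,v}D_{uv}\operatorname{Im}\langle q_u,q_v\rangle\ge(1-5\eta)\,\mathrm{SDP}(G).\tag{4}$$

For each of the polynomially many choices of $X$, merge the vertices that have the same $q_u$. If $G$ is bipartite, merge only within each side. The resulting graph has at most $n_\varepsilon=2|\mathcal N|$ vertices, and the points $q_u$ are a feasible solution of its semidefinite program. By (4), some choice of $X$ gives the required value. □

This lemma also shows that the constants converge.

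**LEMMA 6.** $\lim_{K\to\infty}\kappa_K=\kappa$.

PROOF. If $K\ge n_\varepsilon$, the graph $G'$ has at most $K$ vertices. Therefore

$$\mathrm{OPT}_K(G)\ge\mathrm{OPT}_K(G')\ge\frac{\mathrm{SDP}(G')}{\kappa}\ge\frac{\mathrm{SDP}(G)}{(1+\varepsilon)\kappa},$$

and so $\kappa\le\kappa_K\le(1+\varepsilon)\kappa$. □

#### 4.2.2 Assigning the Labels

Let ROUND be the procedure that labels every graph listed by Lemma 5 optimally and lifts the best result. At most $\min(K,n_\varepsilon)$ labels are needed, so exhaustive search examines a constant number of labelings per graph. By the definition of $\kappa_K$, the output has value at least

$$\frac{\mathrm{SDP}(G)}{(1+\varepsilon)\kappa_K}.\tag{5}$$

For bipartite $G$ the same bound holds with $\kappa_K^{\rm bip}$.

PROOF OF THEOREM 1. On a balanced graph, run ROUND and combine (5) with Lemma 4. On a bipartite graph, return the better of ROUND and an optimal 2-labeling, and use Lemma 4 again.

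On a general graph, run ROUND on $G^+$ with $K$ labels and convert its output by Lemma 2. The value obtained is at least

$$\frac{\mathrm{SDP}(G^+)}{(1+\varepsilon)\kappa_K}\ge\frac{\mathrm{OPT}_{K+1}(G^+)}{(1+\varepsilon)t_{K+1}\kappa_K}\ge\frac{\mathrm{OPT}_K(G)}{(1+\varepsilon)t_{K+1}\kappa_K}.\qquad\square$$

## 5. EVALUATING THE THRESHOLD

### 5.1 Four Labels

**LEMMA 7.** *We have $\kappa_4=2K_{\rm Gr}$ and $\kappa_3\le6K_{\rm Gr}$. For $K=4$, a polynomial-time $r$-approximation on balanced graphs yields one on all graphs.*

PROOF. Encode the labels $0,1,2,3$ by the sign pairs

$$(x,y)=(-1,-1),\ (-1,1),\ (1,1),\ (1,-1).$$

If $(x,y)$ encodes $a$ and $(x',y')$ encodes $a'$, then $a=\frac32+x-\frac12xy$ and $s(a-a')=\frac14(xy'-yx')$. Lemma 1 becomes

$$A_G(L)=\frac14\sum_{u,v}D_{uv}x_uy_v-\frac14\sum_u\Delta_ux_uy_u+\frac12\sum_u\Delta_ux_u,\tag{6}$$

where the first term is $C_G(L)$. Averaging over shifts shows that $\mathrm{OPT}_4(G)\ge\frac14\|D\|_\pm$, and equality holds for balanced graphs. By Lemma 3, $\kappa_4\le2K_{\rm Gr}$.

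Given a rational matrix $B$, form a graph $H_B$ with vertices $(k,\pm1)$ for each row $k$ and separate vertices $(l,\pm1)$ for each column $l$. Its only nonzero net weights are

$$D_{(k,\sigma),(l,\sigma')}=-D_{(l,\sigma'),(k,\sigma)}=\sigma\sigma'B_{kl}.$$

This graph is balanced. The bilinear form of its matrix $D$ is

$$\sum_{\sigma,\sigma'}\sum_{k,l}\sigma\sigma'B_{kl}\big(x_{k,\sigma}y_{l,\sigma'}-y_{k,\sigma}x_{l,\sigma'}\big).$$

This is a sum of eight values of the form of $B$. All eight equal $\sum B_{kl}p_kq_l$ when $x_{k,\sigma}=y_{k,\sigma}=\sigma p_k$ and $y_{l,\sigma'}=-x_{l,\sigma'}=\sigma'q_l$. The same is true with vectors in place of signs. Hence

$$\mathrm{OPT}_4(H_B)=2\|B\|_\pm,\qquad \mathrm{SDP}(H_B)=4\|B\|_{\rm vec},$$

which gives $\kappa_4\ge2K_{\rm Gr}$. Moreover, given an $r$-approximate labeling of $H_B$, the best of the eight terms provides signs of value at least $\|B\|_\pm/r$.

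For a general graph $G$, multiply the last sum in (6) by a new sign variable $y_0$. The result is a bilinear form, with some matrix $B$. Negating all variables preserves its value, so we may always take $y_0=1$. Thus $\mathrm{OPT}_4(G)=\|B\|_\pm$, and approximating $H_B$ approximates $G$ with the same ratio.

Finally, given a 4-labeling $L$, let $L'$ merge its two lowest classes, let $L''$ merge its two highest, and let $L'''$ do both. Then $A_G(L)=A_G(L')+A_G(L'')-A_G(L''')$. Reversing $L'''$ negates its value, so $\mathrm{OPT}_4\le3\,\mathrm{OPT}_3$ and $\kappa_3\le3\kappa_4$. □

### 5.2 Directed Cycles

**LEMMA 8.** *We have $\kappa\ge3\sqrt3/2$ and $\kappa_3\ge5\sin(2\pi/5)$. For all $K\ge3$, $\kappa_K^{\rm bip}\ge2$.*

PROOF. Consider the directed $m$-cycle with unit weights. Placing its vertices at consecutive $m$-th roots of unity shows that $\mathrm{SDP}\ge m\sin(2\pi/m)$. A labeling with a forward edge also has a backward edge, so its net agreement is at most $m-2$. Taking $m=3$ gives the bound on $\kappa$, and taking $m=4$ gives the bound on $\kappa_K^{\rm bip}$.

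For $K=3$ we have $|s|\le1/3$. By Lemma 1, the net agreement on the 5-cycle is at most $5/3$. It is an integer, so it is at most 1. □

### 5.3 Bipartite Graphs

Among bipartite graphs, the 4-cycle is asymptotically the worst case.

**LEMMA 9.** *Let $K\ge3$ and $\beta=2\pi/K$. Then*

$$\kappa_K^{\rm bip}\le\frac{2\beta}{\operatorname{arsinh}(\sin\beta)}=2+O(K^{-2}).$$

PROOF. Let $G$ have sides $V_0$ and $V_1$. Throughout, $u\in V_0$ and $v\in V_1$. Take optimal unit vectors for $\mathrm{SDP}(G)$, and regard $p_u=z_u$ and $q_v=iz_v$ as real vectors. Then $\mathrm{SDP}(G)=\sum_{u\in V_0,v\in V_1}D_{uv}\langle p_u,q_v\rangle$.

*Preprocessing.* Let $c=\operatorname{arsinh}(\sin\beta)$, so that $0<c<\pi/2$. Following Krivine, set

$$p'_u=\frac1{\sqrt{\sinh c}}\bigoplus_{k\ge0}(-1)^k\sqrt{\frac{c^{2k+1}}{(2k+1)!}}\;p_u^{\otimes(2k+1)}.$$

Define $q'_v$ from $q_v$ in the same way, but without the signs $(-1)^k$. These are real unit vectors, and

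$$r_{uv}:=\langle p'_u,q'_v\rangle=\frac{\sin(c\langle p_u,q_v\rangle)}{\sin\beta}.\tag{7}$$

We write them in real coordinates for their finite-dimensional span.

*Rounding.* Draw a standard complex Gaussian vector $g$ and an independent uniform angle $\varphi$. Put $Z_u=i\langle g,p'_u\rangle$ and $Z_v=\langle g,q'_v\rangle$. Give each vertex the label $\lfloor(\arg Z+\varphi)/\beta\rfloor\bmod K$.

*Analysis.* Fix $u$ and $v$, and let $\theta=\arg Z_u-\arg Z_v$. Averaging over $\varphi$ turns $s(L(u)-L(v))$ into $\tilde s(\theta)$, where $\tilde s$ is the piecewise linear function with $\tilde s(m\beta)=s(m)$. Let $S$ be $2\pi$-periodic with $S(\theta)=1-\theta/\pi$ on $(0,2\pi)$. Then

$$\tilde s(\theta)=\frac1{2\beta}\int_{-\beta}^{\beta}S(\theta+t)\,dt,$$

because both sides equal $\theta/\beta-\theta/\pi$ on $[-\beta,\beta]$ and equal $S(\theta)$ on $[\beta,2\pi-\beta]$.

Conjugating $g$ replaces $\theta$ by $\pi-\theta$ modulo $2\pi$. Since $\tilde s$ is odd, $\mathbb E\,\tilde s(\theta)=-\mathbb E\,\tilde s(\theta+\pi)$. Also $S(\theta)-S(\theta+\pi)=\operatorname{sgn}\sin\theta$ almost everywhere. Let $T$ be $2\pi$-periodic with $T(\theta)=1-2|\theta|/\pi$ on $[-\pi,\pi]$, so that $T'=-\frac2\pi\operatorname{sgn}\sin$. These facts give

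$$\mathbb E\,\tilde s(\theta)=\frac1{4\beta}\,\mathbb E\int_{-\beta}^\beta\operatorname{sgn}\sin(\theta+t)\,dt=\frac{\pi}{8\beta}\,\mathbb E\big[T(\theta-\beta)-T(\theta+\beta)\big].$$

Now $T(\theta+t)$ is the average over $\varphi$ of the product of the signs of $\operatorname{Re}(e^{i(\varphi+t)}Z_u)$ and $\operatorname{Re}(e^{i\varphi}Z_v)$. For each $\varphi$, these are centered jointly Gaussian variables with correlation $-r_{uv}\sin t$. For such variables the expected product of signs is $\frac2\pi$ times the arcsine of the correlation. Using (7), we obtain

$$\mathbb E\,\tilde s(\theta)=\frac{\arcsin(r_{uv}\sin\beta)}{2\beta}=\frac c{2\beta}\langle p_u,q_v\rangle.$$

Hence $\mathbb E\,C_G(L)=\frac c{2\beta}\mathrm{SDP}(G)$. By Lemma 1, $\mathrm{OPT}_K(G)$ is at least this large. □

### 5.4 Proof of Theorem 3

We have $t_K=\frac2K\sum_{1\le j\le K/2}\cot(\pi j/K)$. Write $\cot x=1/x+h(x)$, where $h$ extends smoothly to $[0,\pi/2]$. The first part contributes a harmonic sum and the second a Riemann sum. Thus, for an absolute constant $c_0$,

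$$t_K=\frac2\pi\ln K+c_0+O(1/K).\tag{8}$$

(a) The bounds are those of Theorems 1 and 2. Their difference is $O(1/K)$ by (8), since $\kappa_K\le\kappa_3<\infty$.

(b) The asymptotic formula follows from (a), (8) and Lemma 6. The bounds on $\kappa$ follow from Lemmas 7 and 8.

(c) Lemmas 8 and 9 give $\kappa_K^{\rm bip}=2+O(K^{-2})$. Apply Theorems 1 and 2, together with (8).

(d) Since $t_4=1/2$, Lemma 7 gives $t_4\kappa_4=K_{\rm Gr}$. By (a), this is the threshold on balanced graphs, and by Lemma 7 it is also the threshold on all graphs. Since $t_3=2/(3\sqrt3)$, Lemma 8 gives $\alpha_3\ge\frac{10}{3\sqrt3}\sin\frac{2\pi}5>1.83$. □

For the five labels used in [1], the same bounds give

$$1.76<\tfrac{3\sqrt3}2\,t_5\le\alpha_5\le2K_{\rm Gr}\,t_6<2.75.$$

## 6. SUMMARY AND FUTURE WORK

Net agreement splits into a cyclic part and a degree part, and one extra label absorbs the degree part. Given the Unique Games Theorem and $\mathrm P\ne\mathrm{NP}$, one semidefinite program then yields the best possible ratio on balanced graphs, up to an arbitrarily small loss. On all graphs it comes within $O(1/K)$ of the best ratio.

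Two questions remain open. The first is the value of $\kappa$: is the directed triangle extremal among all graphs, so that $\kappa=3\sqrt3/2$? The second is whether $\alpha_K=t_K\kappa_K$ for every $K\ge3$, as we proved for $K=4$.

## 7. REFERENCES

[1] R. Agrawal, A. Halverson, K. Kenthapadi, N. Mishra, and P. Tsaparas. Generating labels from clicks. In *WSDM*, 2009.

[2] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7, 1986.

[3] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35, 2006.

[4] A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. *Theory of Computing*, 18(5):1–28, 2022.

[5] M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. In *FOCS*, 2007.

[6] M. Cucuringu. Sync-Rank: Robust ranking, constrained ranking and rank aggregation via eigenvector and semidefinite programming synchronization. arXiv:1504.01070, 2015.

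[7] M. Goemans and D. Williamson. Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. *J. Comput. Syst. Sci.*, 68, 2004.

[8] V. Guruswami, R. Manokaran, and P. Raghavendra. Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. In *FOCS*, 2008.

[9] S. Heilman, C. Jones, and G. Malavolta. Primal/dual method for the Grothendieck constant. arXiv:2610.10477, 2026.

[10] S. Kenkre, V. Pandit, M. Purohit, and R. Saket. On the approximability of digraph ordering. arXiv:1507.00662, 2015.

[11] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[12] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37, 2007.

[13] J.-L. Krivine. Sur la constante de Grothendieck. *C. R. Acad. Sci. Paris*, 284, 1977.

[14] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171(1), 2010.

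[15] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[16] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

[17] P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. In *SODA*, 2009.

[18] W. S. Zwicker. Cycles and intractability in a large class of aggregation rules. *JAIR*, 61:407–431, 2018.

## APPENDIX

## A. PROOF OF THEOREM 2

We prove the following statement.

**PROPOSITION.** *Fix $K\ge3$, a graph $H$, and $\gamma>0$. Given the Unique Games Theorem, there is a polynomial-time reduction from 3SAT to balanced graphs $G$ such that*

- *satisfiable formulas give $\mathrm{OPT}_K(G)\ge t_K\,\mathrm{SDP}(H)-\gamma$,*
- *unsatisfiable formulas give $\mathrm{OPT}_K(G)\le\mathrm{OPT}_K(H)+\gamma$.*

*If $H$ is bipartite, the same holds with "bipartite" in place of "balanced".*

Theorem 2 follows. For $r<t_K\kappa_K$, choose $H$ with $t_K\,\mathrm{SDP}(H)>r\,\mathrm{OPT}_K(H)$ and take $\gamma$ small. The bipartite case is the same.

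### A.1 Results Used

A *unique game* consists of a bipartite multigraph with sides $\mathcal P$ and $\mathcal Q$, a rational probability distribution on its edges, and a permutation $\pi_e$ of $[R]$ for each edge $e$. An assignment $\lambda:\mathcal P\cup\mathcal Q\to[R]$ satisfies $e=(p,q)$ if $\lambda(q)=\pi_e(\lambda(p))$. The *value* of the game is the maximum, over assignments, of the probability that a random edge is satisfied.

**Unique Games Theorem [15].** *For every $\delta\in(0,1/2)$ there are an integer $R$ and a polynomial-time reduction from 3SAT to unique games over $[R]$. Satisfiable formulas give value at least $1-\delta$, and unsatisfiable formulas give value at most $\delta$.*

Let $\Omega=\{0,\dots,K-1\}$. Inner products of functions on $\Omega$ and $\Omega^R$ use the uniform probability measure. Fix a real orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{K-1}$ of functions on $\Omega$. Expand $f:\Omega^R\to\mathbb R$ as

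$$f(x)=\sum_{\nu}\hat f(\nu)\prod_{r=1}^R\phi_{\nu_r}(x_r),$$

and let $|\nu|$ count the nonzero entries of $\nu$. For $g\in\mathbb R^{R\times(K-1)}$, define

$$\mathrm{Inf}_r^{\le d}(f)=\sum_{\nu_r\ne0,\ |\nu|\le d}\hat f(\nu)^2,\qquad f_\rho(g)=\sum_\nu\rho^{|\nu|}\hat f(\nu)\prod_{r:\,\nu_r\ne0}g_{r,\nu_r}.$$

We use this consequence of [14, Theorem 3.20].

**Invariance Principle.** *For all $K$, $\rho\in(0,1)$ and $\eta>0$, there are $d$ and $\tau>0$, independent of $R$, with the following property. If $f:\Omega^R\to[0,1]$ has $\mathrm{Inf}_r^{\le d}(f)\le\tau$ for all $r$, and $g$ has independent standard Gaussian entries, then $\mathbb E\max(-f_\rho(g),0)^2\le\eta$.*

### A.2 The Gadget

From now on $D$ denotes the net weight matrix of $H$, and $\Lambda=\frac12\sum_{u,v}|D_{uv}|$. Take optimal unit vectors $z_u$ for $\mathrm{SDP}(H)$ and put $\zeta_{uv}=\langle z_u,z_v\rangle$. Fix a map $\chi:V(H)\to\{0,1\}$. We take $\chi$ constant to obtain balanced graphs, and a proper 2-coloring to obtain bipartite graphs.

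Let $\sigma_j=\operatorname{sgn}\cot(\pi j/K)$. The discrete Hilbert transform on $\Omega$ is the real antisymmetric matrix

$$J(a,b)=\frac1K\sum_{j=1}^{K-1}\sigma_j\sin\frac{2\pi j(a-b)}K.$$

It annihilates constants and multiplies the character $a\mapsto\omega^{ja}$ by $-i\sigma_j$. Its operator norm is therefore at most 1. Its row and column sums vanish, so (1) and (2) give

$$\frac1K\sum_{a,b}\operatorname{sgn}(a-b)J(a,b)=\sum_ms(m)J(m,0)=\frac1K\sum_{j=1}^{K-1}\sigma_j\cot\frac{\pi j}K=t_K.\tag{9}$$

Let $\Pi$ be the $K\times K$ matrix with all entries $1/K$. For $\rho\in(0,1)$, set

$$M_{uv}=\Pi+\rho^2\big(\operatorname{Re}\zeta_{uv}\,(I-\Pi)+\operatorname{Im}\zeta_{uv}\,J\big).$$

Then $M_{uv}$ fixes constants and $M_{vu}=M_{uv}^{\mathsf T}$. The characters are orthogonal eigenvectors with eigenvalues of modulus at most 1. Hence $M_{uv}^{\otimes R}$ has operator norm at most 1.

Define an antisymmetric matrix on $\{0,1\}\times\Omega^R$ by

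$$N_{(c,x),(c',x')}=K^{-R}\sum_{\chi(u)=c,\ \chi(v)=c'}D_{uv}\,M_{uv}^{\otimes R}(x,x').$$

The gadget $\Gamma$ is the digraph whose weights are the positive parts of these entries. If $\chi$ is constant, every row of $N$ sums to zero because $\sum_{u,v}D_{uv}=0$, so $\Gamma$ is balanced. If $\chi$ is proper, every edge of $\Gamma$ joins vertices with different values of $c$. We allow real weights until the last step of the proof.

A *fractional labeling* $F$ of $\Gamma$ consists of functions $F^c_a:\Omega^R\to[0,1]$, for $c\in\{0,1\}$ and $a\in\Omega$, with $\sum_aF_a^c=1$. Label each vertex $(c,x)$ independently, choosing $a$ with probability $F_a^c(x)$. The expected net agreement is

$$\mathrm{Val}(F)=\frac12\sum_{u,v}D_{uv}\sum_{a,b}\operatorname{sgn}(a-b)\,\big\langle F_a^{\chi(u)},M_{uv}^{\otimes R}F_b^{\chi(v)}\big\rangle.$$

The bound on the operator norm gives two estimates that do not depend on $R$:

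$$|\mathrm{Val}(F)|\le\Lambda K^2,\qquad|\mathrm{Val}(F)-\mathrm{Val}(\tilde F)|\le2\Lambda K^2\max_{c,a}\|F_a^c-\tilde F_a^c\|_\infty.\tag{10}$$

The *$r$-th dictator* gives $(c,x)$ the label $x_r$.

**LEMMA 10.** *Every dictator has value $\rho^2t_K\,\mathrm{SDP}(H)$.*

PROOF. For a dictator, the inner product in $\mathrm{Val}$ equals $M_{uv}(a,b)/K$. The symmetric part of $M_{uv}$ cancels against $\operatorname{sgn}(a-b)$. By (9), the sum over $a$ and $b$ is $\rho^2t_K\operatorname{Im}\zeta_{uv}$. □

**LEMMA 11.** *Let $d$ and $\tau$ be given by the Invariance Principle for $K,\rho,\eta$, and put $\eta'=2K\sqrt\eta$. If $\mathrm{Inf}_r^{\le d}(F_a^c)\le\tau$ for all $r,c,a$, then*

$$\mathrm{Val}(F)\le\mathrm{OPT}_K(H)+\Lambda(2\eta'+\eta'^2).$$

PROOF. We convert $F$ into a random labeling of $H$.

Let $\tilde J_{kl}=\langle\phi_k,J\phi_l\rangle$ for $1\le k,l\le K-1$. This matrix is real and antisymmetric, with norm at most 1. Thus $I-i\tilde J$ is Hermitian and positive semidefinite, and so is its tensor product with the Gram matrix $(\zeta_{uv})$. The real part of that product is a covariance matrix. Hence there are centered jointly Gaussian variables $g^u_{r,k}$, independent for different $r$, with

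$$\mathbb E\,g^u_{r,k}\,g^v_{r,l}=\operatorname{Re}\zeta_{uv}\,\mathbf 1[k=l]+\operatorname{Im}\zeta_{uv}\,\tilde J_{kl}=\rho^{-2}\langle\phi_k,M_{uv}\phi_l\rangle.$$

Since $\zeta_{uu}=1$, each array $g^u$ has independent standard entries. The matrix $M_{uv}$ fixes $\phi_0$ and preserves its orthogonal complement. Comparing products of basis functions therefore shows that, for all $f$ and $f'$,

$$\mathbb E\,f_\rho(g^u)\,f'_\rho(g^v)=\langle f,M_{uv}^{\otimes R}f'\rangle.$$

Define $Y^u\in\mathbb R^K$ by $Y^u_a=(F_a^{\chi(u)})_\rho(g^u)$. Then $\sum_aY_a^u=1$, and $\mathrm{Val}(F)=\mathbb E\,\Phi(Y)$, where

$$\Phi(Y)=\frac12\sum_{u,v}D_{uv}\sum_{a,b}\operatorname{sgn}(a-b)\,Y_a^uY_b^v.$$

Let $P^u$ be the probability vector obtained from $Y^u$ by setting the negative entries to zero and rescaling. Then $\|Y^u-P^u\|_1=2\sum_a\max(-Y_a^u,0)$. The Invariance Principle and Cauchy–Schwarz give

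$$\mathbb E\|Y^u-P^u\|_1^2\le4K^2\eta=\eta'^2.$$

Substituting $Y=P+(Y-P)$ in $\Phi$ and using Cauchy–Schwarz again, we get $\mathbb E|\Phi(Y)-\Phi(P)|\le\Lambda(2\eta'+\eta'^2)$.

Finally, $\Phi(P)$ is the expected net agreement when each vertex $u$ of $H$ draws its label independently from $P^u$. Hence $\Phi(P)\le\mathrm{OPT}_K(H)$ for every outcome of the Gaussians. □

### A.3 The Reduction

Take a unique game over $[R]$. For an edge $e$, let $q_e$ be its endpoint in $\mathcal Q$. For $x\in\Omega^R$, define $x^e$ by $x^e_{\pi_e(r)}=x_r$. Sample a triple $(p,e,e')$ by drawing $p$ from its marginal distribution, and then two independent edges conditioned on having endpoint $p$.

The graph $G$ has vertex set $\{0,1\}\times\mathcal Q\times\Omega^R$. For every triple $(p,e,e')$ and every edge $(c,x)\to(c',x')$ of $\Gamma$, add the edge

$$(c,q_e,x^e)\ \to\ (c',q_{e'},(x')^{e'}).$$

Its weight is the probability of the triple times the weight of the gadget edge. Merge parallel edges and delete loops. The construction has polynomial size.

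The edges $e$ and $e'$ have the same distribution, so $G$ is balanced whenever $\Gamma$ is. If $\chi$ is proper, the first coordinate is a bipartition of $G$.

For a $K$-labeling $L$ of $G$, let $f^c_{q,a}(x)=\mathbf 1[L(c,q,x)=a]$. Define a fractional labeling $F_p$ of $\Gamma$ by

$$F^c_{p,a}(x)=\mathbb E_{e\mid p}\,f^c_{q_e,a}(x^e).$$

Since $e$ and $e'$ are independent given $p$,

$$A_G(L)=\mathbb E_p\,\mathrm{Val}(F_p).\tag{11}$$

**Completeness.** Suppose $\lambda$ satisfies a random edge with probability at least $1-\delta$. Set $L(c,q,x)=x_{\lambda(q)}$. Let $\delta_p$ be the conditional probability that an edge at $p$ is violated. Then $F_p$ differs pointwise by at most $\delta_p$ from the $\lambda(p)$-th dictator. By (10), (11) and Lemma 10,

$$\mathrm{OPT}_K(G)\ge\rho^2t_K\,\mathrm{SDP}(H)-2\Lambda K^2\delta.\tag{12}$$

**Soundness.** Suppose the game has value at most $\delta$, and let $L$ be any $K$-labeling. Call $p$ *influential* if $\mathrm{Inf}_r^{\le d}(F^c_{p,a})>\tau$ for some $r,c,a$, and in that case set $\lambda(p)$ to one such $r$. Let $\mu$ be the probability that $p$ is influential.

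For each $q$, list the coordinates $r$ with $\mathrm{Inf}_r^{\le d}(f^c_{q,a})\ge\tau/2$ for some $c,a$. These influences sum to at most $d$ for each of the $2K$ functions, so the list has at most $4Kd/\tau$ entries. Choose $\lambda(q)$ uniformly from the list if it is nonempty. Complete $\lambda$ arbitrarily.

Influence is convex in the function. For an influential $p$, with witnesses $c$ and $a$, this gives

$$\mathbb E_{e\mid p}\,\mathrm{Inf}^{\le d}_{\pi_e(\lambda(p))}(f^c_{q_e,a})>\tau.$$

Each of these influences is at most 1. So with conditional probability at least $\tau/2$, the coordinate $\pi_e(\lambda(p))$ is on the list of $q_e$. The expected value of $\lambda$ is therefore at least $\mu\tau^2/(8Kd)$, which forces $\mu\le8Kd\delta/\tau^2$. By (10), (11) and Lemma 11,

$$\mathrm{OPT}_K(G)\le\mathrm{OPT}_K(H)+\Lambda(2\eta'+\eta'^2)+\frac{8\Lambda K^3d\,\delta}{\tau^2}.\tag{13}$$

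**Parameters.** First choose $\rho$ close to 1 and $\eta$ small. These determine $d$ and $\tau$. Then choose $\delta$ small, which determines $R$. In this way the right side of (12) is at least $t_K\,\mathrm{SDP}(H)-\gamma/2$, and the right side of (13) is at most $\mathrm{OPT}_K(H)+\gamma/2$.

It remains to make the weights rational. The matrix $N$ is fixed and does not depend on the input formula. Antisymmetry, zero row sums in the balanced case, and zero blocks for $c=c'$ in the bipartite case are all rational linear conditions. We may therefore replace $N$ by a rational matrix that satisfies the same conditions and lies within $\gamma/2$ of $N$ in entrywise $\ell_1$ distance. This changes every $\mathrm{Val}(F)$, and by (11) every $A_G(L)$, by at most $\gamma/2$. The Proposition follows, and with it Theorem 2. □
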